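# Optimal Univariate Bounds for Distributionally Robust Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the worst-case risk of an aggregate loss over a multivariate $p$-Wasserstein ball can be bounded by univariate problems. For a $K$-Lipschitz aggregation function with linear part $\beta$, Tam and Pesenti (2025) give lower and upper bounds whose radii differ by the factor $\kappa=K/\|\beta\|$. We construct univariate uncertainty sets that reduce this factor to $\kappa^{1/p}$ for all monotone law-invariant risk functionals, and to $(q^{p-1}+\log\kappa)^{1/p}$ for those that are also convex, where $1/p+1/q=1$. If the aggregation function is convex as well, the factor is $q^{1/q}<1.45$, even without a linear part. These results hold for every reference distribution, dimension, and radius. Among sets defined by one divergence constraint on the quantile function, the first factor is optimal up to an absolute constant, the second is asymptotically optimal, and the third is exactly optimal. For concave distortions we give semi-analytic formulae.

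**Keywords:** distributionally robust optimization, Wasserstein distance, dimension reduction, convex risk measure, stochastic order

## 1. Introduction

Risk assessments rest on a model $X$ for a vector of $n$ risk factors, and this model is rarely known exactly. Distributionally robust optimization (DRO) accounts for model error through the worst-case risk

$$
V_\rho(\varepsilon):=\sup_{Y\in\,\mathcal U^n_\varepsilon(X)}\rho\big(g(Y)\big), \tag{1}
$$

where $\mathcal U^n_\varepsilon(X)$ is the $p$-Wasserstein ball of radius $\varepsilon$ around $X$, $g:\mathbb R^n\to\mathbb R$ is an aggregation function, and $\rho$ is a law-invariant risk functional.

When $\rho$ is the expected value, (1) has an exact dual (Blanchet and Murthy (2019), Gao and Kleywegt (2023)). Van Zyl (2025) applies this duality to the Expected Shortfall of convex payoffs, and Chu (2026) bounds worst-case expectations through the growth of $g$ over balls. For more general $\rho$, much of the theory is univariate; see Liu, Wang, and Wang (2026), Liu, Vanduffel, and Bernard (2026), and Gao et al. (2026). This motivates replacing the multivariate ball by a univariate set that serves many risk functionals at once.

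For linear $g$, the image of the ball is a univariate Wasserstein ball (Mao et al. (2026), Wu et al. (2022)). Aolaritei et al. (2022) describe the images of transport balls under bijective maps and surjective linear maps. Huang et al. (2025) characterize, for several classes of risk functionals, when the reduction to a univariate Wasserstein ball is exact. For a general $K$-Lipschitz function $g(x)=\tilde g(x^{(1)})+\beta^Tx^{(2)}$, the closest result is that of Tam and Pesenti (2025, Theorem 1 and Proposition 1):

$$
\mathcal U_{\|\beta\|_b\varepsilon}(g(X))\subseteq g\big(\mathcal U^n_\varepsilon(X)\big)\subseteq\mathcal U_{K\varepsilon}(g(X)), \tag{2}
$$

where $\|\cdot\|_b$ is the dual norm. The resulting upper bound lies between $V_\rho(\varepsilon)$ and $V_\rho(\kappa\varepsilon)$, with $\kappa:=K/\|\beta\|_b$. We therefore say that (2) has *inflation factor* $\kappa$. This factor is large when $g$ is far from linear and infinite when $g$ has no linear part.

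We determine how far it can be lowered. The table summarizes our results, with $q=p/(p-1)$. Its last column applies to all quantile balls (Definition 1), a class that contains every Wasserstein and Bregman-Wasserstein ball around $g(X)$.

| Risk functionals | Lipschitz function $g$ | Factor achieved | Worst-case lower bound |
|---|---|---|---|
| law invariant | with linear part | $\kappa$, by (2) | $2^{-1/p}\kappa$ |
| monotone | with linear part | $\kappa^{1/p}$ | $(\kappa/p)^{1/p}$ |
| monotone and convex | with linear part | $(q^{p-1}+\log\kappa)^{1/p}$ | $((1-o(1))\log\kappa)^{1/p}$ |
| monotone and convex | convex | $q^{1/q}$ | $q^{1/q}$ |

We also shrink the outer set in (2) itself, which tightens the upper bound for arbitrary law-invariant functionals.

Our sets are built from quantiles of two known envelopes of $g$. One is the maximum over a ball, as in Chu (2026). The other is the Moreau envelope that appears in the duality results above. The proof for convex functionals selects the cheapest source points separately for each loss level. This idea goes back to Chiappori et al. (2017), who obtain an optimal transport map when the selected sets are nested. Our sets need not be nested, and we use a randomized transport instead.

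Section 2 fixes the notation. Sections 3 and 4 treat monotone and convex risk functionals, and Section 5 proves optimality. Section 6 gives formulae and examples for concave distortions.

## 2. Multivariate and Univariate Uncertainty Sets

All random variables are defined on a non-atomic probability space. We fix $p\in(1,\infty)$, $\varepsilon>0$, and the norm $\|\cdot\|=\|\cdot\|_a$ on $\mathbb R^n$, and let $q$ and $b$ be the conjugates of $p$ and $a$. The reference vector $X$ has a finite $p$-th moment, and $g$ is non-constant and $K$-Lipschitz. We set $k:=\|\beta\|_b$, with $k=0$ if $g$ has no linear part.

We write $F_Z^{-1}$ for the left-continuous quantile function of $Z$, identify quantile functions that agree almost everywhere, and put $F^{-1}:=F_{g(X)}^{-1}$. Thus $\mathcal U_r(g(X))$ consists of the $Z\in L^p$ with $\int_0^1|F_Z^{-1}-F^{-1}|^p\,du\le r^p$.

Let $\mathcal G_\varepsilon$ be the image $g(\mathcal U^n_\varepsilon(X))$, closed under equality in distribution. Only laws matter, so we freely replace $X$ by a copy. Since optimal couplings exist, $Z\in\mathcal G_\varepsilon$ if and only if $Z\overset d=g(Y)$ for a pair $(X,Y)$ with $\mathbb E\|Y-X\|^p\le\varepsilon^p$.

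Risk functionals are law-invariant maps $\rho:L^p\to\mathbb R$. A *monotone* one is non-decreasing in the almost sure order, and hence in the usual stochastic order $\le_{st}$. By a *convex risk functional* we mean one that is both monotone and convex.

We write $Z\le_{icx}Z'$ if $\mathbb E(Z-t)_+\le\mathbb E(Z'-t)_+$ for all $t$. A convex risk functional is norm continuous (Ruszczyński and Shapiro (2006)), and is therefore non-decreasing in the convex order $\le_{cx}$ (Bellini et al. (2021)). If $Z\le_{icx}Z'$, then $Z\le_{st}Z''\le_{cx}Z'$ for some $Z''$ (Shaked and Shanthikumar (2007, Theorem 4.A.6)). Hence convex risk functionals are non-decreasing in $\le_{icx}$.

**Definition 1 (Quantile balls and inflation factor).** A *quantile ball* is a set

$$
\mathcal V=\Big\{Z\in L^p\ \Big|\ \int_0^1c\big(u,F_Z^{-1}(u)\big)\,du\le1\Big\},
$$

where $c:(0,1)\times\mathbb R\to[0,\infty]$ is Borel, and $c(u,\cdot)$ vanishes at $F^{-1}(u)$, is non-increasing to its left, and is non-decreasing to its right. The ball has *inflation factor* $C$ for a class of risk functionals if

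$$
V_\rho(\varepsilon)\le\sup_{Z\in\mathcal V}\rho(Z)\le V_\rho(C\varepsilon)\qquad\text{for all $\rho$ in the class.} \tag{3}
$$

The cost $c$ may depend on $g$, $X$, $p$, and $\varepsilon$ in any way, but not on $\rho$.

For $r\ge0$, define

$$
g_r(x):=\max_{\|x'-x\|\le r}g(x'),\qquad g_{-r}(x):=\min_{\|x'-x\|\le r}g(x').
$$

**Lemma 1.** *For all $x$ and all real $t\le t'$,*

$$
k(t'-t)\le g_{t'}(x)-g_t(x)\le K(t'-t). \tag{4}
$$

*For any random variables $Z$ and $Z'$,*

$$
\int_0^1\big(F_Z^{-1}-F_{Z'}^{-1}\big)_+du=\int_{\mathbb R}\big(\mathbb P(Z>z)-\mathbb P(Z'>z)\big)_+dz\le\mathbb E(Z-Z')_+. \tag{5}
$$

**Proof.** Let $0\le t\le t'$. Each point of the ball of radius $t'$ is within $t'-t$ of the ball of radius $t$, which gives the upper bound in (4). For the lower bound, move a maximizer for $g_t(x)$ by $t'-t$ along a unit vector $(0,v)$ with $\beta^Tv=k$. Negative radii follow by considering $-g$, and the case $t<0<t'$ follows by addition.

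In (5), the first two integrals both equal the area of $\{(u,z)\mid F_{Z'}^{-1}(u)\le z<F_Z^{-1}(u)\}$. The second integrand is at most $\mathbb P(Z'\le z<Z)$. $\square$

## 3. DRO with Monotone Risk Functionals

In this section we measure a change in the $u$-quantile by the radius needed to produce it. Define

$$
Q(u,t):=F^{-1}_{g_t(X)}(u),\qquad\tau(u,z):=\inf\{|t|\mid Q(u,t)=z\},
$$

with $\inf\emptyset=\infty$. The function $Q(u,\cdot)$ inherits the bounds (4). In particular it is continuous, so

$$
\tau(u,z)\le r\iff Q(u,-r)\le z\le Q(u,r). \tag{6}
$$

Consider the costs

$$
c_I(u,z):=\tau(u,z)^p,\qquad c_O(u,z):=\frac pK\Big|\int_{F^{-1}(u)}^z\tau(u,y)^{p-1}dy\Big|.
$$

Let $\mathcal I_\varepsilon$ and $\mathcal O_\varepsilon$ be the sets of $Z\in L^p$ with $\int_0^1c(u,F_Z^{-1}(u))\,du\le\varepsilon^p$, for $c=c_I$ and $c=c_O$ respectively. Both are quantile balls.

**Theorem 1 (Monotone risk functionals).**

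*i) $\mathcal G_\varepsilon\subseteq\mathcal O_\varepsilon\subseteq\mathcal U_{K\varepsilon}(g(X))$.*

*ii) For every $Z\in\mathcal I_\varepsilon$ there is $Z'\in\mathcal G_\varepsilon$ with $Z\le_{st}Z'$.*

*iii) If $k>0$, then $\mathcal U_{k\varepsilon}(g(X))\subseteq\mathcal I_\varepsilon$ and $\mathcal O_\varepsilon\subseteq\mathcal I_{\kappa^{1/p}\varepsilon}$.*

*Consequently, if $k>0$, then $\mathcal O_\varepsilon$ has inflation factor $\kappa^{1/p}$ for the monotone risk functionals.*

**Proof.** We first prove i). Let $R:=\|Y-X\|$ satisfy $\mathbb ER^p\le\varepsilon^p$, and put $\zeta:=F^{-1}_{g(Y)}$. Since $g_{-R}(X)\le g(Y)\le g_R(X)$, (4) gives, for $r\ge0$,

$$
\big(g(Y)-g_r(X)\big)_++\big(g_{-r}(X)-g(Y)\big)_+\le K(R-r)_+.
$$

Here we used that at most one term on the left is non-zero. By (5),

$$
\int_0^1\operatorname{dist}\big(\zeta(u),[Q(u,-r),Q(u,r)]\big)\,du\le K\,\mathbb E(R-r)_+.
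$$

By (6), the integrand equals $\big|\int_{F^{-1}(u)}^{\zeta(u)}\mathbf 1_{\{\tau(u,y)>r\}}dy\big|$. Multiplying by $p(p-1)r^{p-2}/K$ and integrating over $r>0$ yields

$$
\int_0^1c_O(u,\zeta(u))\,du\le\mathbb ER^p\le\varepsilon^p.
$$

This is the first inclusion. For the second, $\tau(u,y)\ge|y-F^{-1}(u)|/K$ implies $c_O(u,z)\ge|z-F^{-1}(u)|^p/K^p$.

For ii), we use Theorem 11 of Strassen (1965) in the following form. Two probability measures $\mu,\nu$ on Euclidean spaces have a coupling concentrated on a closed set $S$ if $\mu(A)+\nu(B)\le1$ for all Borel sets $A,B$ with $(A\times B)\cap S=\emptyset$.

Put $\zeta:=F_Z^{-1}$ and $t(u):=\tau(u,\zeta(u))$, which is finite almost everywhere. Let $\mu$ be the law of $X$, and let $\nu$ be the law of $(t(U),\zeta(U))$ for a uniform variable $U$. The set

$$
S:=\{(x,(r,z))\mid r\ge0,\ g_r(x)\ge z\}
$$

is closed. Suppose that $A\times B$ misses $S$ and that $(t(u),\zeta(u))\in B$. On $A$ we then have $g_{t(u)}<\zeta(u)\le Q(u,t(u))$, so $\mu(A)\le u$. Hence $\nu(B)\le1-\mu(A)$.

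We thus obtain a triple $(X,R,\tilde Z)$ with $\tilde Z\overset d=Z$, $\mathbb ER^p\le\varepsilon^p$, and $g_R(X)\ge\tilde Z$. Let $Y$ be a measurably chosen maximizer of $g$ over the ball of radius $R$ around $X$. Then $Z':=g(Y)$ has the required properties.

For iii), (4) shows that $\tau(u,\cdot)$ is finite and $1/k$-Lipschitz, and it vanishes at $F^{-1}(u)$. Hence $c_I(u,z)\le|z-F^{-1}(u)|^p/k^p$. Moreover,

$$
c_I(u,z)\le\frac pk\Big|\int_{F^{-1}(u)}^z\tau(u,y)^{p-1}dy\Big|=\kappa\,c_O(u,z).
$$

The last claim follows from i), iii), and ii) applied at radius $\kappa^{1/p}\varepsilon$. $\square$

For monotone $\rho$, the interval $[\sup_{\mathcal I_\varepsilon}\rho,\ \sup_{\mathcal O_\varepsilon}\rho]$ therefore contains $V_\rho(\varepsilon)$ and lies inside the interval given by (2). This covers the Value-at-Risk and inverse-S-shaped distortions. Neither bound requires a linear part.

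## 4. DRO with Convex Risk Functionals

For convex risk functionals, the relevant quantity is how much the growth rate of $r\mapsto g_r(x)$ can drop as $r$ increases.

**Definition 2 (Concavity index).** The function $g$ has *concavity index at most* $\Lambda\ge1$ if, for all $x$ and $0\le r_1<r<r_2$,

$$
\frac{g_r(x)-g_{r_1}(x)}{r-r_1}\le\Lambda\,\frac{g_{r_2}(x)-g_r(x)}{r_2-r}.
$$

By (4), we may take $\Lambda=\kappa$ if $g$ has a linear part. If $g$ is convex, then $g_r(x)=\max_{\|v\|\le1}g(x+rv)$ is convex in $r$, so we may take $\Lambda=1$.

For $y>0$, define the Moreau envelope and its quantiles by

$$
g^y(x):=\sup_{x'}\Big\{g(x')-\frac{\|x'-x\|^p}y\Big\}=\sup_{s\ge0}\Big\{g_s(x)-\frac{s^p}y\Big\},\qquad M(u,y):=F^{-1}_{g^y(X)}(u),
$$

and set $M(u,0):=F^{-1}(u)$. Only radii with $s^{p-1}\le Ky$ matter in the supremum. Hence, for $y<y'$,

$$
0\le g^y-g\le K^qy^{q-1},\qquad0\le g^{y'}-g^y\le(Ky')^q\big(\tfrac1y-\tfrac1{y'}\big). \tag{7}
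$$

In particular, $M(u,\cdot)$ is continuous and non-decreasing. We define

$$
D(Z):=\int_0^1\!\int_0^\infty\big(F_Z^{-1}(u)-M(u,y)\big)_+\,dy\,du,\qquad\mathcal C_\varepsilon:=\{Z\in L^p\mid D(Z)\le\varepsilon^p\}.
$$

The set $\mathcal C_\varepsilon$ is a quantile ball, and $D$ is convex in the quantile function. We further write

$$
\Gamma:=q^{p-1}+\log\Lambda,\qquad f(r):=\min\{r,\ 1+(r-1)/\Lambda\}.
$$

**Lemma 2.** *The function $\chi(y):=1-\sup_{t\ge0}\{f(t)-t^p/y\}$ satisfies $\int_0^\infty\chi_+\,dy=\Gamma$. If $g$ has concavity index at most $\Lambda$, then for all $x$ and $r\ge0$,*

$$
\int_0^\infty\big(g_r(x)-g^y(x)\big)_+dy\le\Gamma r^p.
$$

**Proof.** Put $\chi_0(y):=1-(y/p)^{q-1}/q$. Maximizing the concave function $f(t)-t^p/y$ gives

$$
\chi(y)=\begin{cases}\chi_0(y),&y\le p,\\ 1/y,&p\le y\le p\Lambda,\\ \chi_0(y/\Lambda)/\Lambda,&y\ge p\Lambda.\end{cases}
$$

The middle range contributes $\log\Lambda$ to the integral. The other two together contribute $\int_0^\infty(\chi_0)_+dy=q^{p-1}$.

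Next, let $r>0$ and $\ell:=\sup_{0\le s<r}(g_r(x)-g_s(x))/(r-s)\le K$. If $\ell=0$, then $g_r(x)=g(x)\le g^y(x)$ and the integral vanishes. Otherwise, the definition of $\ell$ and Definition 2 give

$$
g_{rt}(x)\ge g_r(x)+\ell r\,(f(t)-1)\qquad\text{for all }t\ge0.
$$

Thus $g_r(x)-g^y(x)\le\ell r\,\chi(\ell y/r^{p-1})$. Integrating the positive parts completes the proof. $\square$

The following is our main result.

**Theorem 2 (Convex risk functionals).**

*i) If $Z\in L^p$ and $D(Z)<\varepsilon^p$, then $Z\le_{icx}Z'$ for some $Z'\in\mathcal G_\varepsilon$. Moreover, $\sup_{\mathcal C_\varepsilon}\rho\le V_\rho(\varepsilon)$ for every convex risk functional $\rho$.*

*ii) If $g$ has concavity index at most $\Lambda$, then $\mathcal G_\varepsilon\subseteq\mathcal C_{\Gamma^{1/p}\varepsilon}$. Hence every convex risk functional satisfies*

$$
\sup_{Z\in\mathcal C_\varepsilon}\rho(Z)\le V_\rho(\varepsilon)\le\sup_{Z\in\mathcal C_{\Gamma^{1/p}\varepsilon}}\rho(Z)\le V_\rho(\Gamma^{1/p}\varepsilon).
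$$

*In particular, the inflation factor $(q^{p-1}+\log\kappa)^{1/p}$ is achieved if $g$ has a linear part, and $q^{1/q}\le e^{1/e}$ is achieved if $g$ is convex.*

**Proof.** We first prove the inclusion in ii). Let $R:=\|Y-X\|$. By (5) and Lemma 2,

$$
D(g(Y))\le\mathbb E\int_0^\infty\big(g_R(X)-g^y(X)\big)_+dy\le\Gamma\,\mathbb ER^p. \tag{8}
$$

The rest of ii) follows from i), which we prove in three steps.

*Step 1: the cheapest points at each level.* Define the cost per unit of excess over the level $z$ by

$$
w(x,z):=\inf\Big\{\frac{\|x'-x\|^p}{g(x')-z}\ \Big|\ g(x')>z\Big\}\in[0,\infty].
$$

This function is upper semicontinuous, and $w(x,z)<y$ if and only if $g^y(x)>z$. Let

$$
y_z:=\inf\{y\in[0,\infty]\mid\mathbb P(w(X,z)\le y)\ge\mathbb P(Z>z)\}.
$$

Set $\varphi(x,z):=1$ if $w(x,z)<y_z$, and $\varphi(x,z):=0$ if $w(x,z)>y_z$. On $\{w(\cdot,z)=y_z\}$, let $\varphi(\cdot,z)$ be the smallest constant in $[0,1]$ for which $\mathbb E\varphi(X,z)=\mathbb P(Z>z)$. Then $\varphi$ is Borel, and for $y>0$,

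$$
\mathbb E\big[\varphi(X,z)\mathbf 1_{\{w(X,z)\ge y\}}\big]=\big(\mathbb P(Z>z)-\mathbb P(g^y(X)>z)\big)_+.
$$

We integrate over $y$ and $z$ and use (5). With the convention $0\cdot\infty=0$, this gives

$$
\mathbb E\,A(X)=D(Z),\qquad\text{where }A(x):=\int_{\mathbb R}\varphi(x,z)\,w(x,z)\,dz. \tag{9}
$$

*Step 2: a randomized move for each point.* Choose $\delta>0$ with $(1+\delta)D(Z)\le\varepsilon^p$, and fix $x$ with $A(x)<\infty$. Then $\varphi(x,z)=0$ for almost every $z$ with $w(x,z)=\infty$.

For $z>g(x)$, the Lipschitz property gives $w(x,z)\ge(z-g(x))^{p-1}/K^p>0$. If also $w(x,z)<\infty$, let $T(z)$ be the first point in a fixed enumeration of $\mathbb Q^n$ such that

$$
\ell(z):=g(T(z))-z>0,\qquad\|T(z)-x\|^p<(1+\delta)\,w(x,z)\,\ell(z).
$$

Such a point exists because $g$ is continuous. On the set of these $z$, define the measure $\pi(dz):=\varphi(x,z)\,dz/\ell(z)$. Then

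$$
\int\|T(z)-x\|^p\,\pi(dz)\le(1+\delta)A(x). \tag{10}
$$

Since $\|T(z)-x\|\ge(z-g(x))/K$, the function $t\mapsto\pi((t,\infty))$ is finite and continuous on $(g(x),\infty)$ and tends to zero at infinity. Put

$$
z^*:=\inf\{t\ge g(x)\mid\pi((t,\infty))\le1\}.
$$

Then $\pi((z^*,\infty))\le1$, with equality if $z^*>g(x)$.

Let $\nu_x$ be the image under $T$ of the restriction of $\pi$ to $(z^*,\infty)$, completed to a probability measure by an atom at $x$. Then $g\ge z^*$ holds $\nu_x$-almost surely. For $t\ge z^*$,

$$
\int(g-t)_+\,d\nu_x\ge\int_t^\infty\ell(z)\,\pi(dz)=\int_t^\infty\varphi(x,z)\,dz. \tag{11}
$$

When $t$ decreases below $z^*$, the left-hand side of (11) increases at rate one, while the right-hand side increases at rate $\varphi\le1$. Hence the inequality between these two sides holds for all $t\in\mathbb R$.

*Step 3: conclusion.* All choices in Step 2 are Borel in $x$. Let $Y$ have conditional law $\nu_X$ given $X$. By (9) and (10), $\mathbb E\|Y-X\|^p\le\varepsilon^p$. By Step 2, for every $t$,

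$$
\mathbb E\big(g(Y)-t\big)_+\ge\int_t^\infty\mathbb P(Z>z)\,dz=\mathbb E(Z-t)_+.
$$

Thus $Z\le_{icx}g(Y)\in\mathcal G_\varepsilon$.

Finally, let $Z\in\mathcal C_\varepsilon$, let $U$ be uniform, and put $Z_s:=(1-s)F^{-1}(U)+sF_Z^{-1}(U)$ for $s\in[0,1)$. By convexity, $D(Z_s)\le s\varepsilon^p<\varepsilon^p$, so $\rho(Z_s)\le V_\rho(\varepsilon)$. Letting $s\uparrow1$ and using the continuity of $\rho$ gives $\rho(Z)\le V_\rho(\varepsilon)$. $\square$

For $p=2$, the factor $\kappa$ of (2) becomes $\sqrt{2+\log\kappa}$, and it becomes $\sqrt2$ for convex $g$. Convex risk functionals are monotone, so Theorem 1 applies to them too. It gives the better factor when $\kappa$ is close to one.

## 5. Optimality of the Bounds

Our lower bounds rest on one property of quantile balls: the costs of changes at disjoint sets of probability levels add up. We say that a quantile function belongs to $\mathcal V$ if the corresponding random variables do.

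**Lemma 3 (Exchange property).** *Let $\mathcal V$ be a quantile ball. Let $\xi_{j,i}$, $1\le i,j\le N$, be bounded functions on $(0,1)$ that are non-zero on disjoint sets, and suppose that adding any subfamily of them to $F^{-1}$ gives a quantile function. If $F^{-1}+\sum_i\xi_{j,i}$ belongs to $\mathcal V$ for every $j$, then $F^{-1}+\sum_j\xi_{j,\pi(j)}$ belongs to $\mathcal V$ for some permutation $\pi$.*

**Proof.** Put $c_{j,i}:=\int_0^1c(u,F^{-1}(u)+\xi_{j,i}(u))\,du$. The cost of a subfamily is the sum of its $c_{j,i}$, so $\sum_{j,i}c_{j,i}\le N$. The $N$ cyclic shifts together use each pair $(j,i)$ once. One of them therefore has cost at most one. $\square$

The convex case needs a longer construction, which we give in the appendix.

**Lemma 4.** *Let $\Lambda\ge1$, $0<\beta\le1/\Lambda$, and $C,L,m>0$. Let $0<z_0<\dots<z_{N+1}$ and $0<w_0\le\dots\le w_{N+1}=:\bar w$ satisfy*

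$$
w_i\,(f(r)-z_i)\le r^p\qquad\text{for all $i$ and all }r\ge0. \tag{12}
$$

*Let $\phi$ be the convex function that vanishes on $(-\infty,z_1]$, has slope $\min\{w_i,L\}$ on $(z_i,z_{i+1})$ for $1\le i\le N$, and has slope $L$ beyond $z_{N+1}$. Put*

$$
d:=\min_{0\le i<N}w_i(z_{i+1}-z_i),\qquad H:=C^p+N^2m(\beta\bar w)^q,
$$

*and suppose that*

$$
\phi(1)>\Big(1+\frac H{md}+\frac L{\bar w}\Big)H. \tag{13}
$$

*Then, for $n=2$ and $a=1$, there exist $g(x)=\tilde g(x_1)+\beta x_2$, a finitely supported $X$, and $\varepsilon>0$ for which no quantile ball has inflation factor $C$ for the convex risk functionals. The function $g$ has Lipschitz constant one and concavity index at most $\Lambda$, and it is convex if $\Lambda=1$.*

**Theorem 3 (Optimality).** *Let $n=2$ and $a=1$. In each case below, there exist a Lipschitz function $g$ with the stated properties, a finitely supported $X$, and $\varepsilon>0$ such that no quantile ball has inflation factor $C$ for the stated class.*

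*i) All risk functionals: $\kappa>1$, $C^p<(1+\kappa^p)/2$, and $g$ is convex with $K/k=\kappa$.*

*ii) Monotone risk functionals: $\kappa>1$, $C^p<\kappa/p$, and $g$ is convex with $K/k=\kappa$.*

*iii) Convex risk functionals: $\Lambda\ge1$, $C^p<q^{p-1}+\log\Lambda$, and $g$ has concavity index at most $\Lambda$ and is convex if $\Lambda=1$.*

*iv) Convex risk functionals: $\delta\in(0,1)$, $\kappa$ is sufficiently large depending on $\delta$ and $p$, $C^p=(1-\delta)\log\kappa$, and $K/k=\kappa$.*

**Proof.** For i) and ii), take $g(x)=(x_1)_++x_2/\kappa$ and a large number $R_0$. We call an atom $x$ of $X$ *fast* if $x_1=R_0$ and *slow* if $x_1=-R_0$. Its *level* $g(x)$ can be prescribed through $x_2$. For $|t|\le R_0$, we have $g_t(x)=g(x)+t$ at fast atoms and $g_t(x)=g(x)+t/\kappa$ at slow atoms. In each case, suppose that $\mathcal V$ satisfies (3).

For i), let $R_0\ge\kappa$. Place one fast and one slow atom at each of the levels $0$ and $3$, all of mass $1/4$, and let $\varepsilon^p=1/2$. Applying (3) to indicators of single laws gives $\mathcal G_\varepsilon\subseteq\mathcal V\subseteq\mathcal G_{C\varepsilon}$.

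We list quantile functions by their values on the four quarters of $(0,1)$. Moving both fast atoms up by one, or both down by one, shows that $(0,1,3,4)$ and $(-1,0,2,3)$ belong to $\mathcal V$. Their costs have the same sum as the costs of $(-1,1,3,3)$ and $(0,0,2,4)$, so one of the latter two belongs to $\mathcal V$. Either requires a fast and a slow atom to change level by at least one. Hence $C^p/2\ge(1+\kappa^p)/4$, a contradiction.

For ii), let $R_0\ge N$, $z_0:=0$, and $z_i:=(1-1/\kappa)^{N-i}$ for $1\le i\le N$. Then $\kappa(z_i-z_{i-1})=z_i$ for $i\ge2$. For $1\le j\le N$, block $j$ has a fast atom at level $b_j:=j(N+1)$ and slow atoms at the levels $b_j+z_1,\dots,b_j+z_{N-1}$. Each atom has mass $\varepsilon^p:=N^{-2}$.

Let $\xi_{j,i}$ equal $z_i-z_{i-1}$ where $F^{-1}=b_j+z_{i-1}$, and zero elsewhere. Moving the fast atom of block $j$ up by one costs $\varepsilon^p$ and produces the quantile function $\zeta_j:=F^{-1}+\sum_i\xi_{j,i}$. By (3) for the monotone functional $\mathbf 1_{\{F_Z^{-1}\ge\zeta_j\}}$, some quantile function in $\mathcal V$ dominates $\zeta_j$. Since $\zeta_j\ge F^{-1}$, the monotonicity of $c$ shows that $\zeta_j$ itself belongs to $\mathcal V$.

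Lemma 3 now gives $Z\in\mathcal V$ with quantile function $F^{-1}+\sum_j\xi_{j,\pi(j)}$. Put

$$
\psi(z):=\sum_jz_{\pi(j)}^p\,\mathbf 1_{\{z\ge b_j+z_{\pi(j)}\}}.
$$

We claim that $\psi(g(x'))-\psi(g(x))\le\|x'-x\|^p$ for every atom $x$ and every $x'$. This is clear if $\|x'-x\|\ge N$, because $0\le\psi\le N$. A shorter move cannot reach a higher block. Within block $j$, any atom below $b_j+z_i$ must move by at least $z_i$ to reach that level. This proves the claim.

Applying (3) to $\mathbb E\psi(\cdot)$ gives

$$
C^p\varepsilon^p\ge\mathbb E\psi(Z)-\mathbb E\psi(g(X))=\varepsilon^p\sum_{i=1}^Nz_i^p.
$$

As $N\to\infty$, the sum tends to $(1-(1-1/\kappa)^p)^{-1}\ge\kappa/p$. We obtain a contradiction for large $N$.

For iii), let $w(z):=\inf\{r^p/(f(r)-z)\mid f(r)>z\}$ for $z>0$. This function is finite and non-decreasing, and $w(z)\ge z^{p-1}$. Moreover, $w(z)\ge y$ if and only if $z\ge1-\chi(y)$. Lemma 2 therefore gives $\int_0^1w\,dz=\Gamma$.

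Take $w_i:=w(z_i)$ and $L:=w(1)$, so that (12) holds. Choose a partition $0<z_0<\dots<z_N=1$ so fine that $\phi(1)>C^p$. Then choose $z_{N+1}$ large, next $m$ large, and finally $\beta$ small. This ensures (13), and Lemma 4 applies.

For iv), let $\Lambda=\kappa$ and $\beta=1/\kappa$. For a small $t\in(0,1)$, put

$$
z_i:=1-(1-t)^i/p,\qquad w_i:=1/(1-z_i).
$$

Let $N$ be maximal with $\bar w\le\kappa^{1-t}$, and set $L:=t\bar w$ and $m:=(\log\kappa)^2$. Since $p\le w_i\le p\kappa$,

$$
w_i(f(r)-z_i)=1+w_i(f(r)-1)\le1+p(r-1)\le r^p,
$$

which is (12). Further, $w_i(z_{i+1}-z_i)=t=d$. As $\kappa\to\infty$ with $t$ fixed,

$$
\phi(1)\ge t\,(N-O(1))=\Big(\frac{t(1-t)}{|\log(1-t)|}+o(1)\Big)\log\kappa.
$$

On the other hand, $N^2m(\beta\bar w)^q\to0$, so the right-hand side of (13) equals $(1+t+o(1))(1-\delta)\log\kappa$. Thus (13) holds for small $t$ and large $\kappa$. $\square$

Since $p^{1/p}<1.45$, part ii) shows that the factor in Theorem 1 is within a factor $1.45$ of the best possible. Part iii) shows that the constant $\Gamma^{1/p}$ in Theorem 2 is exact for every $\Lambda$. By ii) and iv), neither convexity of $g$ alone nor convexity of $\rho$ alone gives a bounded factor.

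Parts iii) and iv) remain true if the class is restricted to cash-additive convex risk measures. Their proofs use (3) only for functionals $\mathbb E\psi(Z)$, where $\psi$ is non-zero, convex, Lipschitz, and vanishes near $-\infty$. For $\ell>0$, the shortfall risk $\inf\{t\mid\mathbb E\psi(Z-t)\le\ell\}$ is non-positive exactly when $\mathbb E\psi(Z)\le\ell$. Hence (3) for all these shortfall risks implies (3) for $\mathbb E\psi(Z)$.

## 6. Explicit Bounds for Concave Distortions

### 6.1. Worst-case Risk

Let $I_h(Z)=\int_0^1\gamma(u)F_Z^{-1}(u)\,du$, where $\gamma\in L^q(0,1)$ is non-negative and non-decreasing. This is a convex risk functional. Denote the increase in risk due to uncertainty by $\Pi:=V_{I_h}(\varepsilon)-I_h(g(X))$. The bounds of Tam and Pesenti (2025) read

$$
k\|\gamma\|_q\,\varepsilon\le\Pi\le\Pi_K:=K\|\gamma\|_q\,\varepsilon.
$$

Our bounds involve a scalar minimization:

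$$
P(\varepsilon):=\inf_{\lambda>0}\frac1\lambda\Big\{\varepsilon^p+\int_0^1\!\int_0^{\lambda\gamma(u)}\big(M(u,y)-F^{-1}(u)\big)\,dy\,du\Big\}.
$$

**Proposition 1 (Concave distortions).** *We have $\sup_{\mathcal C_\varepsilon}I_h=I_h(g(X))+P(\varepsilon)$. Moreover, the following hold.*

*i) If $g$ has concavity index at most $\Lambda$, then*

$$
P(\varepsilon)\le\Pi\le P(\Gamma^{1/p}\varepsilon)\le\Gamma P(\varepsilon).
$$

*ii) For every Lipschitz $g$,*

$$
P(\varepsilon)\le\Pi\le\Big(2+\log\frac{\Pi_K}{P(\varepsilon)}\Big)P(\varepsilon),
$$

*where the right-hand side is zero if $P(\varepsilon)=0$.*

**Proof.** For $y_0\ge0$ and $z\in\mathbb R$,

$$
y_0z\le\int_0^\infty(z-M(u,y))_+\,dy+\int_0^{y_0}M(u,y)\,dy,
$$

with equality at $z=M(u,y_0)$. Taking $y_0=\lambda\gamma(u)$ and integrating gives

$$
\lambda I_h(Z)\le D(Z)+\int_0^1\!\int_0^{\lambda\gamma(u)}M(u,y)\,dy\,du. \tag{14}
$$

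Thus $\sup_{\mathcal C_\varepsilon}I_h\le I_h(g(X))+P(\varepsilon)$.

Equality holds in (14) for a variable $Z_\lambda$ with quantile function $u\mapsto M(u,\lambda\gamma(u))$. This function is non-decreasing, and it is $p$-integrable by (7). Also by (7), the inner integral in $D(Z_\lambda)$ is continuous in $\lambda$ and at most $(K\lambda\gamma(u))^q$. Hence $D(Z_\lambda)$ is continuous and tends to zero as $\lambda\downarrow0$.

If $D(Z_\lambda)=\varepsilon^p$ for some $\lambda$, then $Z_\lambda$ attains the bound. Otherwise every $Z_\lambda$ belongs to $\mathcal C_\varepsilon$, and $I_h(g(X))+P(\varepsilon)\le I_h(Z_\lambda)+\varepsilon^p/\lambda$. Letting $\lambda\to\infty$ proves the formula.

The definition of $P$ gives $P(s^{1/p}\varepsilon)\le sP(\varepsilon)$ for $s\ge1$. Part i) and the lower bound in ii) now follow from Theorem 2.

For the upper bound in ii), note that $g_r-g^y\le\min\{Kr,r^p/y\}$. Therefore, for $s\ge1$ and $r>0$,

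$$
\int_0^\infty\big(g_r(x)-Ke^{-s}r-g^y(x)\big)_+dy\le\int_{Ke^{-s}r}^{Kr}\frac{r^p}v\,dv=sr^p.
$$

Let $R:=\|Y-X\|$ satisfy $\mathbb ER^p\le\varepsilon^p$. As in (8), we obtain $g(Y)-Ke^{-s}R\in\mathcal C_{s^{1/p}\varepsilon}$. Since $I_h$ is $\|\gamma\|_q$-Lipschitz on $L^p$,

$$
\Pi\le sP(\varepsilon)+e^{-s}\Pi_K.
$$

If $P(\varepsilon)=0$, let $s\to\infty$. Otherwise take $s=\max\{1,\log(\Pi_K/P(\varepsilon))\}$ and use $P(\varepsilon)\le\Pi_K$. $\square$

The ratio of the upper to the lower bound on $\Pi$ thus falls from $\kappa$ to at most $q^{p-1}+\log\kappa$, and to less than $e$ for convex $g$. Part ii) applies even when $g$ has neither a linear part nor a finite concavity index.

### 6.2. Examples

The bounds require the univariate laws of the envelopes of $g$ evaluated at $X$. In general, evaluating an envelope is a deterministic optimization over $\mathbb R^n$, which can be hard. It is explicit in the following examples, where $a=p=2$.

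**Example 1 (Stocks and long calls).** The portfolios in Section 6 of Tam and Pesenti (2025) have loss

$$
g(x)=c_0-\sum_i\beta_ix_i-\sum_j\eta_j(x_j-K_j)_+,
$$

where the sums run over disjoint sets of assets and $\eta_j>0$. Maximizing coordinate by coordinate gives

$$
g^y(x)=g(x)+\frac y4\|\beta\|_2^2+\sum_j\Big(\eta_jd_j-\frac{d_j^2}y\Big),\qquad d_j:=\min\Big\{\frac{\eta_jy}2,\,(x_j-K_j)_+\Big\}.
$$

Each evaluation takes $O(n)$ operations. Proposition 1 ii) also covers a portfolio consisting only of options, for which the lower bound from (2) is trivial.

**Example 2 (A short call).** Let $g(x)=x_+$ and $X\equiv-d$ with $d>0$, so that $g^y(X)=(y/4-d)_+$. Let $I_h$ be the Expected Shortfall at level $\alpha$, and put $\bar\varepsilon:=\varepsilon/\sqrt{1-\alpha}$. Then (2) gives $0\le\Pi\le\bar\varepsilon$. Proposition 1 i) with $\Gamma=2$ gives

$$
\sqrt{d^2+\bar\varepsilon^2/2}-d\le\Pi\le\sqrt{d^2+\bar\varepsilon^2}-d.
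$$

For $d=10$ and $\bar\varepsilon=1$, the interval $[0,1]$ shrinks to about $[0.025,0.050]$.

## 7. Conclusion

The accuracy of a univariate reduction of (1) depends on the class of risk functionals it must serve. Among quantile balls, the best worst-case inflation factor has order $\kappa$ for all law-invariant functionals, $\kappa^{1/p}$ for monotone ones, and $(\log\kappa)^{1/p}$ for convex ones as $\kappa\to\infty$. For convex risk functionals and convex aggregation functions it equals $q^{1/q}$. We have not determined the exact constants for the first two classes.

## Appendix. Proof of Lemma 4

**Construction.** By (13), there is $\delta>0$ such that $H':=H+\delta$ satisfies

$$
\phi(1)-\delta>\Big(1+\frac{H'}{md}\Big)(H'+\delta)+\frac{LH'}{\bar w}. \tag{15}
$$

Choose $J$ so large that any list of $J$ vectors in $[0,H']^N$ contains $N$ that differ pairwise by at most $\delta/N$ in every coordinate. Put $B:=2(2\bar w)^{q-1}$. Then choose $\sigma>1$ so large that

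$$
\sigma B\ge2(B+z_{N+1}),\qquad\omega:=\frac1{\sigma^{p-1}-1}\le1,\qquad J(1+Nm)\,\omega\bar wB\le\delta.
$$

For $1\le j\le J$, let $s_j:=\sigma^j$ and $\ell_j(z):=s_j(B+z)$. Set $R_0:=(B+1)s_J$.

Let $\tilde g$ be continuous, with slope zero on $(-\infty,0)$, slope one on the intervals $[2jR_0,2jR_0+s_j]$, and slope $1/\Lambda$ elsewhere. Since $\beta\le1/\Lambda$,

$$
g_r(x)=\max\{g(x)+\beta r,\ g(x_1+r,x_2)\}\qquad(r\ge0).
$$

The slope in $r$ equals $\beta$ up to some radius and lies in $[1/\Lambda,1]$ afterwards. Hence $g$ has the properties stated in the lemma.

The law of $X$ consists of $J$ blocks. With $\theta_j:=\theta s_j^{-p}$, block $j$ contains:

- a fast atom of mass $\theta_j$, with $x_1=2jR_0$ and level $\ell_j(0)$;
- $N$ slow atoms of mass $m\theta_j$ each, with $x_1=-R_0$ and levels $\ell_j(z_1),\dots,\ell_j(z_N)$.

The constant $\theta$ normalizes the total mass, and we set $\varepsilon^p:=\theta$. For $r\le R_0$, the increment $g_r-g$ equals $s_jf(r/s_j)$ at the fast atom of block $j$, and $\beta r$ at slow atoms.

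Suppose that a quantile ball $\mathcal V$ satisfies (3) for all convex risk functionals.

**Step 1: an upper bound on $\mathcal V$.** Define $\psi_{j,i}(z):=s_j^{p-1}w_i\,(z-\ell_j(z_i))_+$ for $0\le i\le N+1$. Let $\psi$ be a sum of at most $N$ of these functions, taken from distinct blocks. We claim that

$$
\mathbb E\psi(Z)-\mathbb E\psi(g(X))\le\theta H'\qquad\text{for all }Z\in\mathcal V. \tag{16}
$$

Let $x$ be an atom of block $j$, and suppose that $\Delta:=\psi(g_r(x))-\psi(g(x))-r^p>0$. Let $l\ge j$ be the largest block index with $Bs_l\le g_r(x)$. Below $g_r(x)$, the slope of $\psi$ is at most $2\bar ws_l^{p-1}$. Since $g$ is $1$-Lipschitz, $\Delta>0$ forces $r<Bs_l/2$.

If $l>j$, then $g(x)\le Bs_l/2$, so $r\ge Bs_l/2$, which is impossible. Hence $l=j$ and $r<Bs_j/2\le R_0$.

The summands from lower blocks contribute at most $\omega\bar wBs_j^p$ to $\psi(g_r(x))-\psi(g(x))$. If block $j$ has a summand, it contributes at most $r^p$ when $x$ is fast, by (12). When $x$ is slow, it contributes at most

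$$
\beta\bar ws_j^{p-1}r\le r^p+(\beta\bar w)^qs_j^p.
$$

Summing over the atoms, every $Y$ with $\mathbb E\|Y-X\|^p\le C^p\theta$ satisfies

$$
\mathbb E\psi(g(Y))-\mathbb E\psi(g(X))\le\theta\big(C^p+N^2m(\beta\bar w)^q+J(1+Nm)\omega\bar wB\big)\le\theta H'.
$$

The second inequality in (3) now gives (16).

**Step 2: an element of $\mathcal V$ for each block.** Moving the fast atom of block $j$ by $s_j$ costs $\varepsilon^p$. It raises the convex risk functional $Z\mapsto s_j^p\,\mathbb E\phi(Z/s_j-B)$ by $\theta\phi(1)$. By the first inequality in (3), there is $Z_j\in\mathcal V$ with

$$
\int_{\mathbb R}\phi'\eta_j\,dz\ge\phi(1)-\delta,\qquad\eta_j(z):=\frac{\mathbb P(Z_j>\ell_j(z))-\mathbb P(g(X)>\ell_j(z))}{\theta_j}.
$$

Replacing $F_{Z_j}^{-1}$ by $\max\{F_{Z_j}^{-1},F^{-1}\}$ preserves both properties, so we may assume $\eta_j\ge0$. Applying (16) to $\psi_{j,i}$ gives

$$
w_i\int_{z_i}^\infty\eta_j\,dz\le H'\qquad(0\le i\le N+1). \tag{17}
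$$

Let $1\le i\le N$. On $[z_{i-1},z_i)$ we have $\eta_j\ge\eta_j(z_i)-m$. Hence (17) for the index $i-1$ yields $\eta_j(z_i)\le m+H'/d$. Since $\eta_j$ is non-increasing on $[z_i,z_{i+1})$, it follows that

$$
\eta_j\le\Big(1+\frac{H'}{md}\Big)\min\{\eta_j,m\}\qquad\text{on }[z_i,z_{i+1}).
$$

Define $v_{j,i}:=w_i\int_{z_i}^{z_{i+1}}\min\{\eta_j,m\}\,dz\in[0,H']$. Using (17) once more for the range beyond $z_{N+1}$, we obtain

$$
\phi(1)-\delta\le\Big(1+\frac{H'}{md}\Big)\sum_{i=1}^Nv_{j,i}+\frac{LH'}{\bar w}. \tag{18}
$$

**Step 3: exchange.** On the interval where $F^{-1}=\ell_j(z_i)$, which has length $m\theta_j$, put

$$
\xi_{j,i}:=\min\{F_{Z_j}^{-1},\ell_j(z_{i+1})\}-\ell_j(z_i).
$$

Let $\xi_{j,i}$ vanish elsewhere. Adding any subfamily of these functions to $F^{-1}$ preserves monotonicity. The function $F^{-1}+\sum_i\xi_{j,i}$ lies between $F^{-1}$ and $F_{Z_j}^{-1}$, so it belongs to $\mathcal V$.

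For $z\in[z_i,z_{i+1})$, the part of the above interval on which $F_{Z_j}^{-1}>\ell_j(z)$ has length $\theta_j\min\{\eta_j(z),m\}$. Thus adding $\xi_{j,i}$ raises the expectation of $\psi_{j,i}$ by exactly $\theta v_{j,i}$.

Select $N$ blocks whose vectors $(v_{j,i})_i$ differ pairwise by at most $\delta/N$ in every coordinate, and let $j_0$ be one of them. Lemma 3 gives a bijection $\pi$ from these blocks to $\{1,\dots,N\}$ such that $F^{-1}+\sum_j\xi_{j,\pi(j)}$ belongs to $\mathcal V$. Applying (16) to $\psi=\sum_j\psi_{j,\pi(j)}$ yields

$$
H'\ge\sum_jv_{j,\pi(j)}\ge\sum_{i=1}^Nv_{j_0,i}-\delta.
$$

Together with (18) for $j_0$, this contradicts (15). $\square$
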